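\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal I}

\begin{document}

\title{Reconstructing smooth noise-driven networks\\ from one threshold bit per variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network activity is often recorded only as pulses that show when each variable is above a threshold. We ask how much of a nonlinear network such data determine. We consider networks $dZ=F(Z)\,dt+\sigma\,dW$ in which $F$ is smooth with bounded derivatives and each recorded variable has its own additive white noise. The coupling may be arbitrarily strong, and no parametric form, reversibility or stationarity is assumed. We prove that, if every variable is recorded, the law of the binary outputs in continuous time determines the entire vector field $F$, up to the origin and unit of each variable. This extends a classical one-dimensional consequence of inverse spectral theory to all dimensions. If $F$ is also holomorphic and Lipschitz in a complex strip, the binary outputs of any recorded set determine the law of its analog signals, however many variables are hidden. Finally, for an additively coupled pair, a statistic of four consecutive binary samples gives the curvature of the direct coupling at threshold, with no contribution from indirect paths or common drive. In leaky networks with uniformly bounded smooth inputs, this curvature can be estimated from a recording of length $T$ with error $O(T^{-1/2+\delta})$ for every $\delta>0$, independently of the network size.
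\end{abstract}

\section*{Introduction}

The wiring of a network usually has to be inferred from its activity, and the activity is often available only in binary form. Tian, Chen, Li, McLaughlin and Zhou \cite{tian} studied this problem for \emph{pulse-output networks}, that is, nonlinear systems whose continuous state is measured through pulses. They related time-delayed correlation, time-delayed mutual information, Granger causality and transfer entropy for such signals. They also found numerically that each measure, applied to pairs, recovers the wiring of several model networks (see also \cite{digital}). Their explanation is perturbative: with weak coupling, an indirect path has a smaller effect than a direct link. It leaves open the general question that they raise, namely whether pulse data determine structural connectivity.

Several special cases are understood. When the recorded spikes themselves carry the interaction, connections can be found from pairs, rigorously for a class of point processes \cite{desantis} and through a large-network expansion in the asynchronous state \cite{wakhloo}. The problem is different when the interaction passes through the unobserved analog values. For stationary Gaussian signals, the arcsine law recovers correlations from signs \cite{vanvleck}, and Granger causality can be studied after quantization \cite{ahmadi}. For deterministic systems, interspike intervals can reconstruct an attractor \cite{sauer}, although not in the coordinates that define the wiring. For a single diffusion on the line, the law of the excursion lengths on each side of a level determines the drift, by the inverse spectral theory of Borg, Marchenko and Krein \cite{kotani,gs}; see \cite{hasan} for statistical use of excursions. In higher dimensions, a gradient drift can be recovered from analog transition probabilities observed outside a bounded region \cite{albeverio}. We know of no earlier uniqueness theorem for a general nonlinear multidimensional diffusion observed through signs.

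Two questions therefore remain. Does thresholding destroy information about the dynamics? And can a direct connection be read from two binary signals when the coupling is strong and the other variables are hidden?

We answer these questions for smooth networks with bounded derivatives and independent additive noise on the recorded variables. Our pulses are square: the output is on for as long as the variable exceeds its threshold. With all variables recorded, the outputs determine the vector field everywhere, including far from every threshold (Theorem \ref{t1}). With hidden variables and an analytic vector field, they determine the law of the recorded analog signals (Theorem \ref{t2}). For additively coupled pairs we give an explicit binary statistic for the direct connection (Theorem \ref{t3}), and in leaky networks a nearly parametric rate (Theorem \ref{t4}).

\section*{Results}

\subsection*{Concepts of binary outputs and short-window statistics}

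Consider a network of $N$ variables,
\begin{equation}\label{net}
dZ_k=F_k(Z)\,dt+\sigma_k\,dW_k,\qquad k=1,\dots,N,
\end{equation}
where the $W_k$ are independent Brownian motions, independent of $Z(0)$. There is a structural connection $j\to i$ if $\partial_jF_i\not\equiv0$. A set $S$ of variables is recorded. Each $i\in S$ has $\sigma_i>0$, a threshold $\theta_i$, and the output
\[
x_i(t)=\one\{Z_i(t)>\theta_i\}.
\]
The other variables are hidden and may have $\sigma_k=0$. Replacing $Z_i$ by $(Z_i-\theta_i)/\sigma_i$ changes neither the outputs nor the connections. We use these units throughout, so $\theta_i=0$ and $\sigma_i=1$ for $i\in S$. We always assume (H1) below, and we assume (H2) only where stated.

\begin{itemize}
\item[(H1)] $F$ is smooth, each of its derivatives of order at least one is bounded, and $\E e^{c|Z(0)|^2}<\infty$ for some $c>0$.
\item[(H2)] $F$ extends holomorphically, with bounded Jacobian, to a strip $\{|\mathrm{Im}\,z|<c\}\subset\mathbb C^N$.
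\end{itemize}

Fix $t>0$, a set $I\subset S$, and a bounded function $\Phi$ of the values of $Z$ at finitely many times before $t$. We write $\E_z$ for expectation when $Z(0)=z$.

\begin{lem}\label{reg}
(a) If $\Phi_+$ is a bounded function of $Z_S$ at finitely many positive times, then $v(z)=\E_z\Phi_+$ has bounded derivatives of all orders.

(b) If $g$ and all its derivatives grow at most polynomially, the measure $\E[\Phi\,g(Z(t));\,Z_I(t)\in da]$ has a smooth density $D_g(a)$. It is everywhere positive if $\Phi=g=1$.

(c) Assume (H2). If $\Phi'$ is a bounded function of $Z_S$ at finitely many times other than $t$, and $i\in S$, then $\E[\Phi';\,Z_i(t)\in da]$ has a real-analytic density.
\end{lem}

Let $\M$ be the measure describing a Brownian path $X:[0,1]\to\R^I$ whose starting point has Lebesgue distribution. A \emph{switch statistic} $\Psi$ is a bounded measurable function of the signs of such a path at rational times that vanishes unless every coordinate takes both signs.

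For a word $\omega=\omega_1\cdots\omega_n$ in the letters $\{0\}\cup I$, define the iterated It\^o integral
\[
\I_\omega=\int_{0<s_1<\dots<s_n<1}dX^{\omega_1}_{s_1}\cdots dX^{\omega_n}_{s_n},\qquad dX^0_s=ds.
\]
Its weight $|\omega|$ counts the letter $0$ twice and other letters once. Let $A_0$ be the generator of Eq.~\ref{net}, let $A_k=\partial_k+F_k$ for $k\in I$, and put $A_\omega=A_{\omega_1}\cdots A_{\omega_n}$.

\begin{lem}\label{win}
Let $\Psi$ be a switch statistic, and let $v$ be bounded with bounded derivatives of all orders. For every $M$, as $\eps\downarrow0$,
\begin{equation}\label{exp}
\E\big[\Phi\,\Psi\big(x_I(t+\eps^2\,\cdot)\big)\,v(Z(t+\eps^2))\big]
=\eps^{|I|}\Big(\sum_{m=0}^M\eps^m\,\M[\Psi P_m]+O(\eps^{M+1})\Big),
\end{equation}
where
\[
P_m=\sum_{|\alpha|+|\omega|=m}\frac{\partial^\alpha D_{A_\omega v}(0)}{\alpha!}\,X_0^\alpha\,\I_\omega .
\]
\end{lem}

Both lemmas are proved in \emph{SI Appendix, Section 1}.

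\subsection*{Mathematical relation between binary outputs and the vector field}

\begin{thm}\label{t1}
Consider two networks on $\R^N$ that satisfy (H1), with vector fields $F$ and $\tilde F$ and possibly different initial laws. Suppose that all variables are recorded, and that the binary outputs have the same law on $[0,T_{\rm obs}]$ for some $T_{\rm obs}>0$. Then $F=\tilde F$ on $\R^N$. In particular, the structural connectivities coincide.
\end{thm}

The idea is that an output which switches very rapidly holds its variable at threshold. Conditioning on such switching confines the network to a coordinate subspace. We recover the dynamics first on the axes, then on the coordinate planes, and so on upward.

Call a pair $(F,V)$ on $\R^n$ \emph{admissible} if $F$ is as in (H1) and $V$ is smooth with $-C\le V\le C(1+|z|^2)$. Its weight on a path $\gamma$ is
\[
w=\exp\Big(\int_0^TF(\gamma)\circ d\gamma-\int_0^TV(\gamma)\,ds\Big),
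\]
where $\circ$ denotes the Stratonovich integral. By Girsanov's theorem, the fully recorded network has density $w$ relative to Brownian motion, with $V=\frac12(|F|^2+\mathrm{div}F)$. To \emph{restrict} a pair to a coordinate subspace, we restrict $V$ and the tangential components of $F$. This preserves admissibility but not the relation between $V$ and $F$, so we treat $V$ as a separate unknown. Time reversal replaces $(F,V)$ by $(-F,V)$.

A \emph{pinned law} on $[0,T]$ is the law of a path from $0$ with independent coordinates, each of one of two types:
\begin{itemize}
\item a Brownian motion;
\item a Brownian bridge from $0$ to $0$ on a subinterval $[s,s']$, extended by zero. If $s=s'$, the coordinate is zero throughout.
\end{itemize}
A \emph{reading} is a function of the signs of finitely many values $\gamma_k(t)$ that are almost surely nonzero. A function is \emph{moderate} if it is continuous and bounded in modulus by $Ce^{C|z|^2}$. The next three lemmas are proved in \emph{SI Appendix, Section 2}.

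\begin{lem}\label{pin}
Let $w,\tilde w$ be the weights of two admissible pairs, and let $f,\tilde f$ be moderate. There is $T_0>0$ with the following property for $T\le T_0$. If
$\E[\Psi\,(wf(\gamma_T)-\tilde w\tilde f(\gamma_T))]=0$
for all readings $\Psi$ of Brownian motion from $0$, then the same identity holds for all readings under every pinned law.
\end{lem}

\begin{lem}\label{dense}
Let $w$ be the weight of an admissible pair, and let $f$ be moderate. If $\E[\Psi wf(\gamma_T)]=0$ for all sufficiently small $T$ and all readings $\Psi$ of Brownian motion from $0$, then $f=0$.
\end{lem}

\begin{lem}\label{tri}
Let $f$ be continuous on a closed planar sector with vertex $0$ and angle less than $\pi$. If $f$ has zero integral over every triangle $0ab$ with $a$ and $b$ on the two edges, then $f=0$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Step 1: starting at the origin.} Let $\Phi_+$ be a reading on a short interval and put $v(z)=\E_z\Phi_+$. Apply Lemma \ref{win} with $t=T_{\rm obs}/2$, $I=S$, $\Phi=1$, and with $\Psi$ the indicator that every output differs at the two ends of the window. The left side of Eq.~\ref{exp} is a binary statistic. Its leading term is $\eps^N\M[\Psi]D_1(0)v(0)$, and $D_1(0)>0$. Dividing by the same expression with $v=1$ shows that $v(0)$ is the same in both networks. Lemma \ref{pin} now gives
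\begin{equation}\label{same}
\E[\Psi(w-\tilde w)]=0
\end{equation}
for all small $T$, all pinned laws and all readings $\Psi$.

We prove by induction on $\dim E\ge1$ that the two pairs have the same restriction to every coordinate subspace $E$. From now on, all coordinates outside $E$ are pinned to zero and all functions are restricted to $E$. Steps 2--4 will show that
\begin{equation}\label{gauge}
V=\tilde V,\qquad F-\tilde F=\nabla G\quad\text{for some $G$ with }G(0)=0.
\end{equation}

\emph{Step 2: the axes.} Let $\dim E=1$, so that only $V=\tilde V$ needs proof. Use the bridge on $[0,T]$ and the functional $\exp(-c\int\one\{\gamma>0\}ds)$, $c\ge0$, which is a bounded limit of readings. The integral of $F$ around a one-dimensional loop is zero. By Eq.~\ref{same}, the heat kernels of $-\frac12\partial^2+V+c\one_{z>0}$ and $-\frac12\partial^2+\tilde V+c\one_{z>0}$ therefore agree at $(0,0)$ for small $T$. They are analytic in $T>0$, so they agree for all $T$.

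Let $m_\pm$ be the Weyl functions of the two half-lines (\emph{Materials and Methods}). Taking Laplace transforms gives, for large $\lambda$,
\[
\frac{2}{m_+(\lambda+c)+m_-(\lambda)}=\frac{2}{\tilde m_+(\lambda+c)+\tilde m_-(\lambda)} .
\]
Since $m_+-\tilde m_+$ tends to zero at infinity, letting $c\to\infty$ gives $m_-=\tilde m_-$. Hence also $m_+=\tilde m_+$, and the Borg--Marchenko theorem gives $V=\tilde V$.

\emph{Step 3: transitions between hyperplanes.} Let $\dim E\ge2$ and write $E_k=E\cap\{z_k=0\}$ for the coordinate hyperplanes of $E$. Let $p^0_t$ be the Brownian transition density on $E$, and put
\[
p_t(a,b)=p_t^0(a,b)\,\E_t^{a\to b}[w],
\]
where the expectation is over the Brownian bridge of duration $t$. For small $t$ this is a moderate function of $(a,b)$, by Eq.~\ref{mom} of the SI Appendix. We claim that, for $k\ne l$ and small $t$,
\begin{equation}\label{ker}
p_t(a,b)=\tilde p_t(a,b)\qquad(a\in E_k,\ b\in E_l).
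\end{equation}

Take $T=t_1+t+t_2$. Let coordinate $k$ be a bridge on $[t_1,T]$, coordinate $l$ a bridge on $[0,t_1+t]$, and the other coordinates of $E$ bridges on $[0,T]$. The path then moves in $E_k$ for time $t_1$, crosses to $E_l$ in time $t$, and returns to $0$ within $E_l$. Choose a reading $\Psi_1$ of the first stage and a reading $\Psi_2$ of the reversed last stage. Decomposing the bridges at the two intermediate times turns Eq.~\ref{same} into
\[
\int_{E_k}\int_{E_l}\big(p_t(a,b)-\tilde p_t(a,b)\big)\,\nu_2(db)\,\nu_1(da)=0 .
\]
Here $\nu_1(f)=\E[\Psi_1wf(\gamma_{t_1})]$ for Brownian motion in $E_k$ from $0$. The measure $\nu_2$ is defined likewise in $E_l$, using $\Psi_2$, $t_2$ and $(-F,V)$. By the induction hypothesis, these measures are the same for both networks. The readings and the small times $t_1,t_2$ are arbitrary. Lemma \ref{dense}, applied first in $a$ and then in $b$, proves Eq.~\ref{ker}.

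\emph{Step 4: the interior.} As $t\to0$, the bridge from $a$ to $b$ is the segment $[a,b]$ plus $\sqrt t$ times a standard bridge. Thus $w\to\exp\int_{[a,b]}F\cdot dz$ in probability, and in mean by Eq.~\ref{mom}. Put $H=F-\tilde F$. Then Eq.~\ref{ker} gives $\int_{[a,b]}H\cdot dz=0$. The integrals over $[0,a]$ and $[0,b]$ vanish by induction.

Let $z\in E$ lie on no $E_k$, and take any plane in $E$ through $0$ and $z$. It meets the closed orthant containing $z$ in a sector whose edges lie in two different hyperplanes. By Stokes' theorem and Lemma \ref{tri}, the curl of $H$ along this plane vanishes at $z$. Varying the plane and using continuity, we get
\[
\sum_lz_l\,(\partial_kH_l-\partial_lH_k)(z)=0\qquad\text{for all $k$ and all }z\in E.
\]
Differentiating $G(z)=\int_0^1H(sz)\cdot z\,ds$ now gives $\nabla G=H$. Moreover, $G$ vanishes on every $E_k$.

Consequently, $F$ and $\tilde F$ have the same Stratonovich integral along a bridge from $a\in E_k$ to $b\in E_l$. Therefore
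\[
0=t^{-1}\E_t^{a\to b}[w-\tilde w]\longrightarrow e^{\int_{[a,b]}F\cdot dz}\int_0^1(\tilde V-V)(a+s(b-a))\,ds .
\]
Integrating over parallel segments shows that $\tilde V-V$ has zero integral over each of the triangles above. Lemma \ref{tri} gives $V=\tilde V$, which proves Eq.~\ref{gauge}.

\emph{Step 5: removing the gradient.} In either case, let all coordinates of $E$ be Brownian motions. By Eq.~\ref{gauge}, $\tilde w=we^{-G(\gamma_T)}$. Since $G$ grows at most quadratically, Eq.~\ref{same} and Lemma \ref{dense} give $1-e^{-G}=0$. This completes the induction, and the case $E=\R^N$ is the theorem.
\end{proof}

The passage from short-time kernels to line integrals in Step 4 follows the approach of \cite{albeverio}. Producing point sources through unique continuation, as Lemma \ref{dense} does, is an idea from the boundary control method \cite{belishev}. The pinning induction is what makes these tools available when no position is ever observed.

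\subsection*{Mathematical relation between binary outputs and analog signals}

With hidden variables, even analog recordings need not determine $F$. For analytic networks, thresholding adds no further ambiguity.

\begin{thm}\label{t2}
Consider two networks that satisfy (H1) and (H2) and have the same recorded set $S$. Their hidden variables may differ in number, dynamics and noise amplitude. If $x_S$ has the same law on $[0,T_{\rm obs}]$ in both networks, then so does $Z_S$.
\end{thm}

The proof rests on the following property of one-dimensional Brownian motion (\emph{SI Appendix, Section 3}).

\begin{lem}\label{inj}
Let $|I|=1$ and $P=\sum_{p+|\omega|=m}c_{p,\omega}X_0^p\,\I_\omega$. If $\M[\Psi P]=0$ for all switch statistics $\Psi$, then $c_{m,\emptyset}=0$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{t2}]
We show by induction on $n$ that the networks give the same joint law to any $n$ recorded analog values and any finite number of binary values, all taken at distinct times in $(0,T_{\rm obs})$. The case $n=0$ is the hypothesis.

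To add a value $Z_i(t)$ at a new time, let $\Phi_-$ and $\Phi_+$ be bounded functions of the other observations before and after $t$. Define $v$ by $v(Z(t))=\E[\Phi_+\mid Z(t)]$, using the version in Lemma \ref{reg}(a). Apply Lemma \ref{win} with $I=\{i\}$ and $\Phi=\Phi_-$. By the Markov property, the left side of Eq.~\ref{exp} is the mean of the product of $\Phi_-$, the switch statistic, and $\Phi_+$ delayed by $\eps^2$. This product involves only $n$ analog values, so its mean is the same in both networks.

It follows that $\M[\Psi(P_m-\tilde P_m)]=0$ for every $m$ and $\Psi$. Lemma \ref{inj} gives $D_v^{(m)}(0)=\tilde D_{\tilde v}^{(m)}(0)$ for all $m$. But $D_v$ is the density of $\E[\Phi_-\Phi_+;Z_i(t)\in da]$, which is analytic by Lemma \ref{reg}(c). The two densities therefore agree, and the induction is complete. Continuity of paths covers coincident times and the endpoints.
\end{proof}

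For interactions of low order, it is then enough to record a few variables at a time.

\begin{cor}\label{groups}
Let two networks on $\R^N$ satisfy (H1) and (H2), with noise on every variable. Suppose that each component of each vector field is a sum of functions of at most $d$ variables. If the outputs of every group of at most $2d$ variables have the same law on $[0,T_{\rm obs}]$, then $F=\tilde F$. In particular, pairwise binary laws suffice when $F_i=\sum_jg_{ij}(z_j)$.
\end{cor}

\begin{proof}
By Theorem \ref{t2}, the analog laws of these groups agree. The summands can be chosen Lipschitz, by expressing them through restrictions of the vector field to coordinate subspaces. Put $H=F_i-\tilde F_i$ and fix $t\in(0,T_{\rm obs})$. The mean of $Z_i(t+s)H(Z(t))$ involves groups of at most $d+1$ variables. Differentiating at $s=0+$ gives $\E[F_iH]=\tilde\E[\tilde F_iH]$, with all functions evaluated at $Z(t)$. The latter mean involves groups of at most $2d$ variables, so it equals $\E[\tilde F_iH]$. Thus $\E H^2=0$. Since $Z(t)$ has a positive density, $H=0$.
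\end{proof}

\subsection*{Mechanism underlying reconstruction from a single pair}

Lemma \ref{win} also yields an explicit measure of direct influence. For a sampling step $\tau$, define
\begin{align*}
\Psi_\tau(t)&=\one\{x_j(t)\ne x_j(t+3\tau)\}\,\big[x_i(t+3\tau)-3x_i(t+2\tau)+3x_i(t+\tau)-x_i(t)\big],\\
\Psi^\circ_\tau(t)&=\one\{x_j(t)\ne x_j(t+3\tau)\}\,\one\{x_i(t)\ne x_i(t+3\tau)\}.
\end{align*}
The first is the third difference of one output across a switch of the other. Call the pair $i\ne j$ \emph{additive} if there are functions $g_{ij},g_{ji}$ such that $F_i-g_{ij}(z_j)$ does not depend on $z_j$, and $F_j-g_{ji}(z_i)$ does not depend on $z_i$. The dependence on all other variables is unrestricted.

\begin{thm}\label{t3}
Assume (H1), let $i\ne j$ be recorded, and put $\kappa=\partial_j^2F_i-\partial_i\partial_jF_j$. For every $t>0$,
\begin{equation}\label{pair}
\sqrt{\frac{54}{\pi}}\;\frac{\E\Psi_\tau(t)}{\tau^{3/2}\,\E\Psi_\tau^\circ(t)}
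=\E\big[\kappa(Z(t))\mid Z_i(t)=Z_j(t)=0\big]+O(\tau).
\end{equation}
For an additive pair the limit is $g_{ij}''(0)$. If (H2) also holds, the law of $(x_i,x_j)$ determines $g_{ij}''$ on all of $\R$. Among bounded coupling functions, it therefore determines $g_{ij}$ up to a constant and decides whether $j\to i$.
\end{thm}

\begin{proof}
Use Lemma \ref{win} with $I=\{i,j\}$, $\Phi=v=1$ and $\eps^2=3\tau$. Write $X$ and $Y$ for the reference paths of $i$ and $j$. The statistic $\Psi$ is odd in $X$ and even in $Y$. Only monomials of this parity contribute, and they have odd weight. We evaluate those of weight at most three.

For a monomial $Q$, fix $Y$ and put $q(s)=\M_X[(\one\{X_s>0\}-\one\{X_0>0\})Q]$. We need the third difference of $q$ with step $1/3$. With $B=X-X_0$, the integration over $X_0$ runs from $-B_s$ to $0$.

If $Q$ has degree three in $X$, it is a cubic polynomial in $X_0$ and $X_1$. The integral over $X_0$ is then a polynomial of degree at most four in $(B_s,B_1)$. Its mean $q(s)$ is at most quadratic in $s$, so $Q$ contributes nothing.

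Otherwise $Q=cX_0+\int_0^1h(s)\,dX_s$, where $c$ and $h$ depend on $Y$, and
\[
q(s)=-\frac{cs}2+\int_0^sh .
\]
Here $h(s)$ is a linear combination of $s$ and of monomials of degree at most two in $Y_0,Y_s,Y_1$. Given $Y_0$ and $Y_1$, all of these have conditional means that are affine in $s$, except for $Y_s^2$. With $\zeta=Y_1-Y_0$, its conditional mean is $(Y_0+s\zeta)^2+s(1-s)$. Integrating $\one\{Y_0Y_1<0\}$ over $Y_0$ gives $|\zeta|$. A unit coefficient of $Y_s^2$ therefore contributes
\[
\tfrac2{27}\,\E\big[|\zeta|(\zeta^2-1)\big]=\tfrac2{27}\sqrt{2/\pi}.
\]
The term $Y_s^2$ occurs only for the words $jji$, $jij$ and $ijj$, with coefficients $\frac12$, $-1$ and $\frac12$. The corresponding operators combine into a double commutator:
\[
(A_jA_jA_i-2A_jA_iA_j+A_iA_jA_j)1=[A_j,[A_j,A_i]]1=\kappa .
\]
For $\Psi^\circ$, only even weights contribute, and $\M[\Psi^\circ]=2/\pi$. With $c_1=\sqrt{2/(3\pi)}$ and $c_0=6/\pi$, we obtain
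\begin{equation}\label{two}
\frac{\E\Psi_\tau}{c_1\tau^{5/2}}=D_\kappa(0)+O(\tau),\qquad
\frac{\E\Psi^\circ_\tau}{c_0\tau}=D_1(0)+O(\tau).
\end{equation}
Both expansions continue to all orders in integer powers of $\tau$. Their ratio is Eq.~\ref{pair}, where the conditional mean is understood as $D_\kappa(0)/D_1(0)$.

For an additive pair, $\kappa=g_{ij}''(z_j)$. Under (H2), Theorem \ref{t2} gives the law of $(Z_i,Z_j)$, and hence the law of the outputs when the threshold of $j$ is moved to any level $a$. Then Eq.~\ref{pair} gives $g_{ij}''(a)$.
\end{proof}

The restriction to bounded coupling functions cannot simply be dropped. Consider the stationary networks with unit noise and
\[
F=(-2z_1+z_2,\ z_1-2z_2),\qquad \tilde F=(-3z_1+2z_3,\ -3z_2+2z_3,\ -z_3).
\]
In both, $(Z_1\pm Z_2)/\sqrt2$ are independent Gaussian processes with spectra $1/(\xi^2+1)$ and $1/(\xi^2+9)$. Variables 1 and 2 are connected only in the first network, and no statistic of the pair can detect this.

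\subsection*{Network connectivity reconstruction from a finite recording}

For bounds that do not depend on $N$, we use the following condition.
\begin{itemize}
\item[(H3)] $F_k=-\lambda_kz_k+f_k(z)$, with $K^{-1}\le\lambda_k\le K$ and $\sigma_k\le K$. For all $k$ and $m\ge0$,
\[
\sum_{k_1,\dots,k_m}\sup|\partial_{k_1}\cdots\partial_{k_m}f_k|\le K_m,\qquad \E|Z_k(0)|^m\le K_m .
\]
\end{itemize}
The constants need not be small, and no mixing rate is assumed.

\begin{thm}\label{t4}
Assume (H1) and (H3), and let $i,j$ be a recorded additive pair. For each integer $M\ge1$, the estimator $\hat\kappa$ below uses only samples of $x_i$ and $x_j$ on $[0,T]$ and satisfies
\[
\big\|\hat\kappa-g_{ij}''(0)\big\|_{L^p}\le C\,T^{-M/(2M+5)}\qquad(T\ge2,\ 1\le p<\infty).
\]
The constant depends only on $M$, $p$ and the constants in (H3).
\end{thm}

Put $n=\lfloor T/2\rfloor$, $\tau=n^{-1/(2M+5)}/(3M)$ and $\beta_l=(-1)^{l-1}\binom Ml$. For $1\le r\le n$, define the Richardson extrapolations
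\[
Q_r=\sum_{l=1}^M\beta_l\frac{\Psi_{l\tau}(2r-1)}{c_1(l\tau)^{5/2}},\qquad
Q_r^\circ=\sum_{l=1}^M\beta_l\frac{\Psi^\circ_{l\tau}(2r-1)}{c_0\,l\tau}.
\]
Bars will denote averages over $r$. The estimator is $\hat\kappa=\bar Q/\bar Q^\circ$, truncated to $[-K_2,K_2]$ and set to zero if $\bar Q^\circ\le0$.

\begin{proof}
Write $\kappa_0=g_{ij}''(0)$, and let $\mathcal F_t$ be the history of the whole network. Let $\pi_r$ be the density at the origin of $(Z_i,Z_j)(2r-1)$, given $\mathcal F_{2r-2}$. In \emph{SI Appendix, Section 4} we prove two facts, with constants independent of $N$ and $r$:
\begin{itemize}
\item[(i)] The full expansions in Eq.~\ref{two} hold at $t=2r-1$ conditionally on $\mathcal F_{2r-2}$, with remainders of the stated order in every $L^p$.
\item[(ii)] For some $c>0$ and every $q$, we have $\mathbb P(\bar\pi<c)\le C_qn^{-q}$.
\end{itemize}
Since $\sum_l\beta_l=1$ and $\sum_l\beta_ll^m=0$ for $1\le m<M$, fact (i) gives
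\[
\E[Q_r\mid\mathcal F_{2r-2}]=\kappa_0\pi_r+O(\tau^M),\qquad
\E[Q_r^\circ\mid\mathcal F_{2r-2}]=\pi_r+O(\tau^M).
\]
The variables $Q_r$ and $Q_r^\circ$ are $\mathcal F_{2r}$-measurable and bounded by $C\tau^{-5/2}$. By Azuma's inequality, for every $p$,
\[
\|\bar Q-\kappa_0\bar\pi\|_p+\|\bar Q^\circ-\bar\pi\|_p\le C(\tau^M+\tau^{-5/2}n^{-1/2})\le Cn^{-M/(2M+5)} .
\]
Together with (ii), this shows that $\mathbb P(\bar Q^\circ<c/2)$ decays faster than any power of $n$. On that event the error is at most $2K_2$. Off it, the error is at most $(2/c)|\bar Q-\kappa_0\bar Q^\circ|$.
\end{proof}

Suppose that $R$ variables are recorded, that all their pairs are additive, and that every connection among them has $|g_{ij}''(0)|\ge\kappa_*$, where $\kappa_*\le1$. Declare $j\to i$ when $|\hat\kappa|>\kappa_*/2$. Take $M$ and $p$ large, and apply Markov's inequality and a union bound. For every $\delta>0$, the directed graph on the recorded variables is then recovered exactly, with probability at least $1-\eta$, once
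\[
T\ge C_\delta\,(R^2/\eta)^{\delta}\,\kappa_*^{-2-\delta}.
\]
The exponent $2$ cannot be lowered even with analog recordings of every variable. Indeed, deleting one coupling term $\kappa_*g(z_j)$, with $g$ bounded, changes the path law by relative entropy $O(\kappa_*^2T)$, by Girsanov's theorem.

\section*{Discussion}

For the networks considered here, the passage from analog signals to square pulses is invertible at the level of laws. Theorem \ref{t1} establishes this for the dynamics of a fully recorded smooth network, including interactions of any order. Theorem \ref{t2} establishes it for the signals of a partly recorded analytic network. In the latter setting, the Granger causality and transfer entropy of the unobserved analog signals are themselves functionals of the binary law.

The results support the view of \cite{tian} that pairwise binary data can reveal structure, but by a different mechanism. Indirect effects need not be small, because they cancel in the commutator behind Eq.~\ref{pair}. We do not claim that ranking pairs by one of the four classical measures works at strong coupling.

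Three limitations should be noted. First, we use white noise on the recorded variables and both edges of each pulse. The Poisson-driven, spike-coupled simulations of \cite{tian}, which record only onset times, are not covered. Second, Theorems \ref{t1} and \ref{t2} are uniqueness results that use arbitrarily fine sampling. They give no stability estimate far from the thresholds, and Theorem \ref{t4} concerns a quantity at threshold. Third, we do not know whether Theorem \ref{t2} remains true without analyticity.

\section*{Materials and Methods}

\subsection*{Models}
Consider the rate network $dz_i=(-z_i+\sum_jJ_{ij}\phi(z_j))\,dt+\sigma\,dW_i$, with $\phi=\tanh$ or the logistic function and bounded initial data. It satisfies (H1) and (H2). It satisfies (H3) with constants that depend on $J$ only through $\max_i\sum_j|J_{ij}|$. With threshold $\theta$, the limit in Eq.~\ref{pair} is $\sigma\phi''(\theta)J_{ij}$. Noisy Kuramoto networks on $\R^N$ also satisfy (H2). So does any real-analytic vector field after each argument $z_k$ is replaced by $L\tanh(z_k/L)$, however large $L$ is.

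\subsection*{Classical results used}
\emph{Borg--Marchenko theorem} \cite{gs}. Let $V$ be real, continuous and bounded below on $[0,\infty)$. For large $\lambda$, let $\psi$ be a nonzero square-integrable solution of $\frac12\psi''=(V+\lambda)\psi$, and put $m(\lambda)=-\psi'(0)/\psi(0)$. Then $m(\lambda)=\sqrt{2\lambda}+o(1)$, and $m$ determines $V$. We write $m_\pm$ for the functions of $V(\pm z)$. The whole-line Green function at $(0,0)$ is $2/(m_++m_-)$.

\emph{Unique continuation} \cite{saut}. Let $u$ be a smooth solution of $\partial_tu=\frac12\Delta u+b\cdot\nabla u+cu$ on $(0,T)\times\R^n$, with smooth coefficients. If $u$ vanishes on $(0,T)\times O$ for a nonempty open set $O$, then $u\equiv0$.

\emph{Brownian decompositions} \cite[Ch.~XII]{ry}. Given the zero set and signs of a Brownian motion from $0$ on a finite interval, its pieces are independent scaled Brownian excursions and a final scaled meander. The maxima of the standard pieces have Gaussian tails. Given the last zero before a fixed time, the preceding path is a bridge independent of the subsequent path. Under $\M$, which is invariant under time reversal, the piece before the first zero is a reversed meander.

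\newpage
\begin{center}\Large SI Appendix\end{center}

\section{Mathematical derivation of the short-window expansion}

\subsection{Shifting the recorded paths}
We use Bismut's method of varying paths under a change of measure \cite{bismut}. Fix a finite horizon, a Lipschitz path $h$ in $\R^I$, and $e\in\R^N$ with $e_I=h(0)$. Define a displacement $y$ by
\[
y_I=h,\qquad y_k'=F_k(Z+y)-F_k(Z),\quad y_k(0)=e_k\quad(k\notin I).
\]
Put
\[
u=h'-F_I(Z+y)+F_I(Z),\qquad \Lambda=\exp\Big(-\int u\cdot dW_I-\frac12\int u\cdot u\,ds\Big).
\]
The process $u$ is bounded. By Girsanov's theorem, under $\Lambda\,d\mathbb P$ the process $Z+y$ is the network started from $Z(0)+e$.

Let $(h,e)$ depend linearly on a finite-dimensional parameter $b$, and write $Z^b=Z+y$. Gronwall's inequality gives $|y|+|u|\le C|b|$, together with deterministic bounds on all $b$-derivatives of $y$ and $u$. Hence $\Lambda_b^{\pm1}$ and their derivatives have $L^p$ norms at most $Ce^{C|b|^2}$. By the Sobolev inequality, there is a version smooth in $b$ such that
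\begin{equation}\label{lam}
\E\sup_{|b|\le r}\big(|\partial^\alpha\Lambda_b|^p+\Lambda_b^{-p}\big)\le Ce^{Cr^2}.
\end{equation}

\subsection{Proof of Lemma \ref{reg}}
(a) Let $t_0>0$ precede all times used by $\Phi_+$. Take $I=S$, $e=b$ and $h(s)=(1-s/t_0)_+b_S$. This shift leaves $\Phi_+$ unchanged, so $v(z+b)=\E_z[\Phi_+\Lambda_b]$. The bound in Eq.~\ref{lam} is uniform in $z$, which proves the claim.

(b) Let $t_0<t$ follow all times used by $\Phi$. Take $e=0$ and $h(s)=b\,(s-t_0)_+/(t-t_0)$. Let $\rho$ be the uniform probability density on a ball in $\R^I$ centered at $0$. Then
\[
\E[\Phi g(Z(t))]=\int\E[\Phi\rho(Z_I(t)-b)g(Z(t))]\,db=\int\E[\Phi\rho(Z_I(t))g(Z^b(t))\Lambda_b]\,db .
\]
Let $U^a$ and $L_a$ be the values of $Z^b(t)$ and $\Lambda_b$ at $b=a-Z_I(t)$, so that $U^a_I=a$. Changing variables inside the expectation gives
\begin{equation}\label{dens}
\E[\Phi g(Z(t))]=\int D_g(a)\,da,\qquad D_g(a)=\E[\Phi\rho(Z_I(t))L_a\,g(U^a)].
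\end{equation}
This holds for every measurable $g$ of polynomial growth. Multiplying $g$ by a function of $z_I$ shows that $D_g$ is the required density. For $g$ as in the lemma, smoothness follows from Eq.~\ref{lam}. If $\Phi=g=1$, then $D_1$ has integral one, so $\E\rho(Z_I(t))>0$. Since $L_a>0$, the density is positive everywhere.

(c) Take $I=S$ and $e=0$. Let $h$ have the single nonzero component $h_i=b\chi$, where $\chi$ is a tent function with $\chi(t)=1$ that vanishes at $0$ and at the times used by $\Phi'$. For real $b$ and $\xi$,
\[
\E[\Phi'e^{\mathrm i\xi Z_i(t)}]=e^{\mathrm i\xi b}\,\E[\Phi'e^{\mathrm i\xi Z_i(t)}\Lambda_b].
\]
For small complex $b$, the bound $|y|\le C|b|$ keeps $Z+y$ in the strip of (H2). Thus $u$ is holomorphic in $b$ and uniformly bounded, and $\Lambda_b$ is holomorphic with values in $L^2$. The identity extends to $b=\mathrm ib_0\,\mathrm{sgn}\,\xi$ for a fixed small $b_0>0$. The Fourier transform is therefore $O(e^{-b_0|\xi|})$, and the density is analytic. \qed

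\subsection{Proof of Lemma \ref{win}}
Let $B$ be a new Brownian motion in $\R^N$, independent of the preceding construction. Start from $U_0=U^a$ and $R_0=1$, and solve on $[0,1]$
\[
dU_I=\eps\,dB_I,\qquad dU_k=\eps^2F_k(U)\,ds+\eps\sigma_k\,dB_k\ \ (k\notin I),\qquad dR=\eps R\,F_I(U)\cdot dB_I .
\]
Under the weight $R_1$, the process $U$ is the network on a window of length $\eps^2$, with time rescaled to $[0,1]$. Define
\[
\Xi(a,\eps)=\Phi\,\rho(Z_I(t))\,L_a\,R_1\,v(U_1).
\]
Use the Markov property and Eq.~\ref{dens}, and substitute $a=\eps\xi$. The left side of Eq.~\ref{exp} becomes
\begin{equation}\label{rep}
\eps^{|I|}\int\E\big[\Psi(\xi+B_I)\,\Xi(\eps\xi,\eps)\big]\,d\xi .
\end{equation}

For any $p,\alpha,m$ and all sufficiently small $|\eps|$,
\begin{equation}\label{xi}
\|\partial_a^\alpha\partial_\eps^m\Xi(a,\eps)\|_p\le Ce^{C|a|^2}.
\end{equation}
To see this, work on the event $\rho(Z_I(t))>0$. There Eq.~\ref{lam} controls $L_a$, and
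\[
\sup|U|\le C(1+|a|+|Z(t)|+\sup|B|).
\]
The variational equations show that the derivatives of $U$ and $\log R_1$ have $L^p$ norms bounded polynomially in $|a|$. Finally, every continuous local martingale $\mathcal N$ from $0$ satisfies
\begin{equation}\label{mart}
\E e^{p\mathcal N}\le\big(\E e^{2p^2\langle\mathcal N\rangle}\big)^{1/2}.
\end{equation}
For $\log R_1$ the bracket is $\eps^2\int|F_I(U)|^2ds$. By (H1) and Gronwall's inequality, $Z(t)$ has Gaussian tails. Thus Eq.~\ref{mart} bounds any fixed moment of $R_1$ by $Ce^{C|a|^2}$ for small $\eps$. H\"older's inequality gives Eq.~\ref{xi}.

Every coordinate of $\xi+B_I$ must reach zero for $\Psi$ to be nonzero, so $\|\Psi(\xi+B_I)\|_2\le Ce^{-|\xi|^2/4}$. We may therefore expand $\Xi(\eps\xi,\eps)$ in Eq.~\ref{rep} to order $M$. For small $\eps$, the remainder integrates to $O(\eps^{M+1})$.

It remains to identify the coefficients. Put $A_k=\sigma_k\partial_k$ for $k\notin I$. It\^o's formula gives
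\[
d(Rg(U))=\eps\sum_kR\,A_kg(U)\,dB_k+\eps^2R\,A_0g(U)\,ds .
\]
Iterating this identity, as in the It\^o--Taylor expansion \cite{kp}, shows that the coefficient of $\eps^m$ in $R_1v(U_1)$ is $\sum_{|\omega|=m}A_\omega v(U^a)\I_\omega(B)$. Words with a letter outside $\{0\}\cup I$ have zero conditional mean given $B_I$. By Eq.~\ref{dens}, the coefficient of $\eps^m$ in $\E[\Xi(a,\eps)\mid B_I]$ is thus $\sum_{|\omega|=m}D_{A_\omega v}(a)\I_\omega$. Expanding in $a=\eps\xi$ yields $P_m$. \qed

\section{Pinning and completeness of binary readings}

\subsection{Moments of the weight}
Let $\gamma$ be a Brownian bridge from $a$ to $b$ on $[0,T]$. For any $p$ and $c$ there are $T_0$ and $C$ such that, for $T\le T_0$,
\begin{equation}\label{mom}
\E\big[w^pe^{c\sup|\gamma|^2}\big]\le Ce^{C(|a|^2+|b|^2)}.
\end{equation}
The same bound holds for Brownian motion from $a$ with $b=0$, and for pinned laws with $a=b=0$.

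Indeed, each coordinate is a martingale with bracket increments at most $ds$, plus a process of finite variation. Both this variation and $\sup|\gamma|$ are at most $C(|a|+|b|)+\sqrt T\,\Gamma$, where $\Gamma$ has Gaussian tails uniformly in $T$. For a standard bridge $\beta$, this is Fernique's theorem applied to $\sup|\beta|$ and $\int_0^1|\beta_s|(1-s)^{-1}ds$. Since $F$ grows linearly and $V$ is bounded below, the finite-variation part of $\log w$ is at most $C(1+|a|^2+|b|^2+T\Gamma^2)$. The same bound holds for the bracket of its martingale part. Now use Eq.~\ref{mart} and H\"older's inequality.

\subsection{Proof of Lemma \ref{pin}}
We pin one coordinate at a time. Suppose the identity holds under a pinned law whose $k$th coordinate $\beta$ is a Brownian motion. We replace it by a bridge on $[s,s']$.

First we remove the stochastic integral in $\beta$, in the manner of Doss \cite{doss}. Let $G(z)$ be the integral of $F_k$ in its $k$th argument from $0$ to $z_k$, and put $F'=F-\nabla G$. Then $F_k'=0$. The function $G$ grows at most quadratically, while $F'$ and its first derivatives grow at most linearly. Since the coordinates are independent,
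\begin{equation}\label{robust}
\log w=G(\gamma_T)+\sum_{l\ne k}\Big(\int F_l'(\gamma)\,d\gamma_l+\frac12\int\partial_lF_l'(\gamma)\,d\langle\gamma_l\rangle\Big)-\int V(\gamma)\,dt .
\end{equation}
This expression makes sense for every continuous $\beta$ independent of the other coordinates. It is continuous in probability under uniform convergence of $\beta$.

Let $\mathcal A_\eta$ be the event that every maximal zero-free interval of $\beta$ in $[0,T]$ that meets $[0,s]\cup[s',T]$ has length at most $\eta$. It has positive probability. Up to a null set, it is determined by the signs of $\beta$ at rational times. By the monotone class theorem, the identity remains true conditionally on $\mathcal A_\eta$.

Suppose $s<s'$ and $\eta$ is small. Let $s_1$ be the first zero at or after $s$, and let $s_2$ be the last zero before $s'$. On $\mathcal A_\eta$, these lie within $\eta$ of $s$ and $s'$. Condition on $s_1$, $s_2$ and the signs outside $[s_1,s_2]$, which determine $\mathcal A_\eta$. The path on $[s_1,s_2]$ is then a Brownian bridge. The rest consists of excursions and a meander, with lengths $\ell\le\eta$ summing to at most $T$. If $s=s'$, the whole path consists of such pieces.

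Let $M_\eta$ be the maximum modulus of these short pieces. Summing over the pieces gives
\[
\E M_\eta^4\le C\sum\ell^2\le C\eta T,\qquad \E\big(e^{cM_\eta^2}-1\big)\le C_c\sum\ell\le C_cT,
\]
for every fixed $c$ and small $\eta$. The conditioned paths can therefore be coupled to converge uniformly, in probability, to the bridge on $[s,s']$ extended by zero. Any reading of the limiting law converges as well.

For small $T$, the proof of Eq.~\ref{mom} applies to Eq.~\ref{robust} and bounds the second moments of $wf(\gamma_T)$ and $\tilde w\tilde f(\gamma_T)$, uniformly in small $\eta$. The identity thus passes to the limit. \qed

\subsection{Proof of Lemma \ref{dense}}
We use induction on the dimension $n$. For $n=0$ the statement holds because $w>0$. For $n\ge1$ and small $t$, put
\[
u(t,z)=\E_z\big[w\,f(\gamma_t)\,\one\{\gamma_1(t)>0\}\big],
\]
where $\gamma$ is Brownian motion from $z$. By Eq.~\ref{mom}, the Feynman--Kac formula and interior parabolic regularity, $u(t,\cdot)$ is moderate and $u$ is a smooth solution of
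\[
\partial_tu=\tfrac12\Delta u+F\cdot\nabla u+\big(\tfrac12|F|^2+\tfrac12\mathrm{div}F-V\big)u .
\]
By the Markov property, $u(t,\cdot)$ satisfies the same hypothesis as $f$, because the inserted indicator is a reading. Pin the first coordinate to zero, using Lemma \ref{pin} with $\tilde f=0$. The induction hypothesis gives $u(t,\cdot)=0$ on $\{z_1=0\}$ for all small $t$.

A path from $\{z_1<0\}$ must cross this hyperplane in order to contribute to $u$. The strong Markov property therefore gives $u=0$ on that half-space. By unique continuation, $u\equiv0$. Letting $t\downarrow0$ shows that $f=0$ on $\{z_1>0\}$. The other half-space is treated in the same way. \qed

\subsection{Proof of Lemma \ref{tri}}
This is the classical moment argument for the Radon transform; compare \cite{strichartz}. After a linear change of variables, the sector is $\{x,y\ge0\}$. The hypothesis gives
\[
\iint f(x,y)\,\chi(x+\theta y)\,dx\,dy=0
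\]
for all $\theta>0$ and all smooth $\chi$ that vanish for large arguments. Differentiate $m$ times at $\theta=1$. Every such function is the $m$th derivative of another one, so $\iint f\,y^m\chi(x+y)\,dx\,dy=0$ for all $m$ and $\chi$. All moments of $f$ on each segment $x+y=c$ therefore vanish, and $f=0$. \qed

\section{Proof of Lemma \ref{inj}}
By It\^o's formula and induction on the length of the word, $P$ is a linear combination of the functionals
\begin{equation}\label{basis}
X_0^pX_1^q\int_{0<s_1<\dots<s_n<1}X_{s_1}^{m_1}\cdots X_{s_n}^{m_n}\,ds,\qquad p+q+\sum_{l=1}^n(m_l+2)=m .
\end{equation}
The induction uses the following identity for a process $J$ of finite variation:
\[
\int X^qJ\,dX=\Big[\frac{X^{q+1}J}{q+1}\Big]-\int\frac{X^{q+1}}{q+1}\,dJ-\frac q2\int X^{q-1}J\,ds .
\]
The same coefficients work for every time horizon. Taking horizon zero shows that $c_{m,\emptyset}$ is the sum of the coefficients with $n=0$. It therefore suffices to show that all coefficients vanish. Suppose they do not, and let $n$ be the largest number of time integrals in a term with nonzero coefficient.

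Fix $0<t_0<\dots<t_n<1$. Consider the event that the path takes a negative value within distance $\eta$ of each $t_l$ and is positive at all times farther than $\eta$ from these points. Its indicator is a switch statistic, and its $\M$-measure is positive and finite. So $P$ has conditional mean zero on this event.

As $\eta\to0$, the conditioned path converges to the concatenation of a reversed positive meander, $n$ positive excursions and a positive meander. These pieces are independent and are joined at the times $t_l$. Indeed, the long pieces have lengths within $2\eta$ of their limits. The remaining excursions have total length $O(\eta)$, so their maximum tends to zero in every $L^p$, as in Section 2.2. Each functional in Eq.~\ref{basis} is continuous in the uniform norm and has polynomial growth. Hence $P$ has mean zero on the limiting path.

Write the lengths of the pieces as $r_0^2,\dots,r_{n+1}^2$. By Brownian scaling, this mean is a homogeneous polynomial in $r_0,\dots,r_{n+1}$. It vanishes on the positive part of the unit sphere, so it is the zero polynomial.

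Consider its monomials that are divisible by $r_1\cdots r_n$. To produce one, each of the $n$ excursions must contain an integration variable. By maximality of $n$, each then contains exactly one, and the meanders contain none. A term of Eq.~\ref{basis} with $n$ integrals thus contributes precisely
\[
r_0^p\,r_{n+1}^q\prod_{l=1}^nr_l^{m_l+2}\;\cdot\;\E\mu^p\;\E\mu^q\prod_{l=1}^n\E\int_0^1\mathbf e_s^{m_l}\,ds ,
\]
where $\mu$ is the endpoint of a standard meander and $\mathbf e$ is a standard excursion. Different terms give different monomials, and all the expectations are positive. Every coefficient with $n$ integrals must therefore vanish, which is a contradiction. \qed

\section{Estimates uniform in the network size}
Assume (H3), and let $I=\{i,j\}$. Variation of constants gives
\begin{equation}\label{ou}
|Z_k(t)|\le e^{-t/K}|Z_k(0)|+KK_0+|O_k(t)|,\qquad O_k(t)=\sigma_k\int_0^te^{-\lambda_k(t-s)}\,dW_k(s).
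\end{equation}
Every moment of $Z_k(t)$ is therefore bounded uniformly in $k$, $t$ and $N$.

\subsection{Proof of fact (i)}
By the Markov property, it suffices to take $t=1$ and condition on $Z(0)$, using only these moment bounds. We check that Eq.~\ref{xi}, with $\Phi=v=1$, has constants that depend only on (H3).

For the shift $y$, apply Gronwall's inequality in the maximum norm over coordinates. The sums in (H3) bound all derivatives of $F$ as multilinear maps in that norm. The process $u$ and the parameter $b$ have only two components, so Eq.~\ref{lam} is uniform in $N$.

For the derivatives of $U$ in $(a,\eps)$, use the norm $\max_k\|\cdot\|_{L^p}$. Each derivative solves a linear equation with matrix $\eps^2DF$. Its source consists of $\sigma_kB_k$, $F_k(U)$, and products of lower derivatives weighted by derivatives of $F_k$. The first two have $L^p$ norms at most $C(1+|a|)$. The remaining terms are bounded inductively by H\"older's inequality and the sums in (H3). The derivatives of $\log R_1$ are then bounded by the Burkholder--Davis--Gundy inequality. Finally, $|F_I(U)|\le C(1+|a|+|B_I|)$, so Eq.~\ref{mart} bounds the moments of $R_1$ without reference to the hidden variables. This proves the uniform version of Eq.~\ref{xi}.

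Eqs.~\ref{dens} and \ref{rep} hold conditionally on $Z(0)$. Let $\Xi'$ be the Taylor remainder of $\Xi$. Since $B$ is independent of $Z(0)$, for $p\ge2$ we have
\[
\big\|\E[\Psi(\xi+B_I)\,\Xi'\mid Z(0)]\big\|_p\le\|\Psi(\xi+B_I)\|_2\,\|\Xi'\|_p .
\]
Integrating over $\xi$ proves (i). \qed

\subsection{Proof of fact (ii)}
Fix $R_0$, and start the network from a point with $|z_I|\le R_0$. By Eq.~\ref{ou}, there is $R_0'$ such that $|Z_I(1)|\le R_0'$ with probability at least $1/2$. Let $\rho$ be uniform on the ball of radius $R_0'$. By Eq.~\ref{dens}, the Cauchy--Schwarz inequality and Eq.~\ref{lam},
\[
D_1(0)=\E[\rho L_0]\ge\frac{(\E\rho)^2}{\E[\rho/L_0]}\ge c(R_0)>0,
\]
where $\rho$ is evaluated at $Z_I(1)$. Thus $\pi_r\ge c(R_0)$ whenever $|Z_I(2r-2)|\le R_0$.

The Gaussian vector $(O_k(2r-2))_{r\le n}$ has a covariance matrix of bounded operator norm. Hence $n^{-1}\sum_r|O_k(2r-2)|$ has bounded mean and is a $Cn^{-1/2}$-Lipschitz function of independent standard Gaussians. It exceeds its mean by more than one with probability at most $e^{-cn}$. The average of the first term in Eq.~\ref{ou} is at most $C|Z_k(0)|/n$, which exceeds one with probability at most $C_qn^{-q}$.

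Outside these events for $k=i,j$, the average of $|Z_I(2r-2)|$ is at most a constant $C'$. At least half of its terms are then at most $2C'$. Taking $R_0=2C'$ gives $\bar\pi\ge c(R_0)/2$. \qed

\end{document}
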